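# Logarithmic complexity of a self-adaptive implicit method for monotone variational inequalities under the relative stopping test

Claude

*Autonomous unpublished manuscript*

**Abstract** Self-adaptive implicit methods, which are Douglas–Rachford methods with a variable penalty parameter, are valued because their iteration counts seem insensitive to the initial parameter. We give a method for which this can be proved. Accuracy is measured by the usual stopping test, which bounds the primal and dual residuals by $\epsilon$ times one plus the norm of the corresponding iterate. Consider two maximal monotone operators on $\mathbb R^n$, $n\ge2$, with a primal–dual solution of size at most $D\ge3$, and an initial parameter in $[1/\kappa,\kappa]$. In exact arithmetic the method meets the test after an expected
$$O\big(\epsilon^{-1}[\log\min\{n,D\}+\log\log(\kappa D)]\big)$$
iterations. It does not know $D$, and it needs no Lipschitz continuity, strong monotonicity or error bound. A deterministic version works in any Hilbert space, with $D$ in place of $\min\{n,D\}$. For $\kappa=1$, $\epsilon\le1/20$, $n\ge\epsilon^{-12}$ and $D\le2^n$, the randomized bound is optimal among all resolvent-based methods, up to a constant factor. In high dimension, every method that confines its parameter to a fixed compact interval of $(0,\infty)$ needs a number of iterations that grows as a power of $D$.

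**Keywords** General mixed quasi variational inequalities · Implicit methods · Self-adaptive rules · Backward error · Oracle complexity

**Mathematics Subject Classification** 49J40 · 47H05 · 90C60

## 1 Introduction

Implicit methods for variational inequalities alternate between a resolvent step and the solution of a well-posed nonlinear equation [10]. They are forms of Douglas–Rachford splitting [13], as is the alternating direction method of multipliers (ADMM). Their speed depends strongly on a penalty parameter $\rho$. Wang et al. [20] adjusted $\rho$ during the run, and Bnouhachem and Noor [2] carried this idea over to general mixed quasi variational inequalities with a skew-symmetric bifunction. The experiments in [2] suggest that self-adaptation makes the iteration count insensitive to the initial parameter, and that it cannot be dispensed with. The theorem in [2] gives convergence only, and it requires summable parameter changes. Later analyses [14, 23] also restrict the motion of the parameter and do not establish such insensitivity.

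The best general complexity bounds come from Halpern acceleration with a fixed parameter [5, 11, 12, 17]. Let $D$ bound the size of a solution and let $\rho\in[1/\kappa,\kappa]$. These results make both residuals smaller than $\epsilon$ in $O(\kappa D/\epsilon)$ iterations. Solvers, however, stop when the residuals are small relative to the current iterates [3, 19]. This test bounds a backward error. For linear systems, Dereziński et al. [7] recently found that a small backward error can be reached almost independently of conditioning. We know of no published bound for monotone inclusions that exploits the relative part of the test.

In this paper we determine the complexity of this test, under the restrictions on dimension stated in Section 6. For every solvable inclusion with two maximal monotone operators, we replace the factor $\kappa D$ by $\log D+\log\log(\kappa D)$. With one random vector in $\mathbb R^n$, the term $\log D$ improves to $\log\min\{n,D\}$ (Theorem 4.2). Theorem 6.1 gives matching lower bounds for $\kappa=1$, already for convex minimization. Theorem 6.2 shows that a bounded range of parameters, which the summability condition of [2] enforces, is exponentially slower in the worst case. Thus both experimental observations of [2] have rigorous counterparts.

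The method takes long inexact implicit steps. A step that fails the test is unbalanced, either on the primal or on the dual side. If two parameters give opposite imbalances, a successful parameter lies between them. If the imbalance persists, the small component of the step is better aligned with the solution than the starting point was, by a constant factor. Restarting in that direction acts like a power iteration, and alignment cannot improve forever.

## 2 Preliminaries

Let $H$ be a real Hilbert space, let $T,g:H\to H$, and let $\varphi:H\times H\to\mathbb R\cup\{+\infty\}$. The general mixed quasi variational inequality asks for $u^*\in H$, with $\varphi(g(u^*),g(u^*))$ finite, such that
$$\langle Tu^*,g(v)-g(u^*)\rangle+\varphi(g(v),g(u^*))-\varphi(g(u^*),g(u^*))\ge0,\quad\forall v\in H.\tag{2.1}$$
If $\varphi(v,u)=\psi(v)$, this is the general mixed variational inequality. If moreover $g=I$ and $\psi$ is the indicator of a closed convex set, it is the classical one.

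**Definition 2.1** The operator $T$ is *$g$-monotone* if $\langle Tu-Tv,g(u)-g(v)\rangle\ge0$ for all $u,v$. The bifunction $\varphi$ is *skew-symmetric* if $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$ for all $u,v$.

Let $B$ be the operator with graph $\{(g(u),Tu):u\in H\}$. For $\varphi(y,y)<\infty$ put
$$Ay=\{a:\varphi(v,y)\ge\varphi(y,y)+\langle a,v-y\rangle\ \ \forall v\in H\},$$
and put $Ay=\emptyset$ otherwise. The two properties in Definition 2.1 make $B$ and $A$ monotone. In [2], $g$ is a homeomorphism and $T$ is continuous, so $B$ is maximal. The analysis there also uses, for every $z$, a solution $y$ of
$$\langle y-z,v-y\rangle+\rho\varphi(v,y)-\rho\varphi(y,y)\ge0,\quad\forall v\in H.$$
This says that $y=J_{\rho A}z$, where $J_{\rho A}=(I+\rho A)^{-1}$, so $A$ is maximal by Minty's theorem. Note that the second argument of $\varphi$ is the output $y$. It is this resolvent that we count.

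With $x^*=g(u^*)$ and $b^*=Tu^*$, problem (2.1) becomes
$$b^*\in Bx^*,\qquad -b^*\in Ax^*.\tag{2.2}$$
We work with (2.2) and use nothing beyond the following.

**Assumptions:**

- $A$ and $B$ are maximal monotone operators on $H$.
- Problem (2.2) has a solution $(x^*,b^*)$, and $D\ge3$ satisfies $\|x^*\|,\|b^*\|\le D$.

**Definition 2.2** Let $0<\epsilon\le1/2$. An *$\epsilon$-solution* is a quadruple $(x,b,y,a)$ with $b\in Bx$, $a\in Ay$ and
$$\|x-y\|\le\epsilon(1+\|x\|),\qquad\|a+b\|\le\epsilon(1+\|b\|).\tag{2.3}$$

**Remark 2.1** Test (2.3) is the standard ADMM test [3, Section 3.3.1] for the constraint $x=y$. Other positive absolute tolerances are obtained by rescaling the primal and dual variables, which changes only $D$ and the scale of $\rho$. For (2.1), with $x=g(u)$ and $b=Tu$, the test says that $u$ solves the problem exactly after $g$ and $T$ are shifted by the small vectors $y-x$ and $-(a+b)$. Like any backward error, it need not place $u$ close to $u^*$.

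Given $z\in H$ and $\rho>0$, one *iteration* computes
$$x=J_{\rho B}z,\quad b=\frac{z-x}{\rho},\quad y=J_{\rho A}(x-\rho b),\quad a=\frac{x-\rho b-y}{\rho},$$
and the residual
$$r_\rho(z)=x-y=\rho(a+b).\tag{2.4}$$
For (2.1), this amounts to solving $g(u)+\rho Tu=z$ and evaluating one resolvent.

**Lemma 2.1** ([13]) *The point $z^*=x^*+\rho b^*$ satisfies $r_\rho(z^*)=0$, and for all $z,z'$,*
$$\langle r_\rho(z)-r_\rho(z'),z-z'\rangle\ge\|r_\rho(z)-r_\rho(z')\|^2.$$

*Proof* The first claim follows from (2.2). Write $\Delta$ for differences. Monotonicity of $A$ gives $\langle\Delta x-\Delta r,\Delta r-\rho\Delta b\rangle\ge0$. Hence $\langle\Delta r,\Delta z\rangle\ge\|\Delta r\|^2+\rho\langle\Delta x,\Delta b\rangle$, and the last term is nonnegative. □

The next estimate comes from the standard analysis of Halpern's iteration [8, 12].

**Lemma 2.2** *Let $F$ be nonexpansive, $z_0=c$, and $z_{k+1}=c+\frac{k+1}{k+2}(Fz_k-c)$. Then $k\|z_k-Fz_k\|\le2\|z_k-c\|$.*

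*Proof* Put $d_k=(z_k-Fz_k)/2$ and $p_k=z_k-c$. Nonexpansiveness gives
$$\|d_{k+1}-d_k\|^2\le\langle d_{k+1}-d_k,z_{k+1}-z_k\rangle.$$
The recursion gives
$$z_{k+1}-z_k=-\frac{p_{k+1}}{k+1}-2d_k=-\frac{p_k+2(k+1)d_k}{k+2}.$$
Pair the first expression with $d_{k+1}$ and the second with $d_k$. For $V_k=k\|d_k\|^2+\langle d_k,p_k\rangle$ this yields $V_{k+1}/(k+1)\le V_k/(k+2)$. Since $V_0=0$, every $V_k\le0$, and so $k\|d_k\|\le\|p_k\|$. □

## 3 Basic results

Fix $\theta=1/50$ and $N=50/\epsilon\ge100$. We call $z$ a *$(\rho,c)$-step*, with anchor $c$, if
$$w=-Nr_\rho(z)\quad\text{and}\quad\Theta=z-c-w\quad\text{satisfy}\quad\|\Theta\|\le\theta\|w\|.\tag{3.1}$$
This is an implicit step of length $N$ with a constant relative error.

**Lemma 3.1** *For any $\rho>0$ and $c\in H$, a $(\rho,c)$-step can be computed in at most $2602/\epsilon$ iterations.*

*Proof* By Lemma 2.1, the map $Fz=c+\frac N{N+2}(z-2r_\rho(z)-c)$ is nonexpansive. Also $z-Fz=2\Theta/(N+2)$. After $k=\lceil51(N+2)\rceil$ steps of the recursion in Lemma 2.2,
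$$51\|\Theta\|\le\|z_k-c\|\le\|w\|+\|\Theta\|,$$
which is (3.1). The residual is evaluated $k+1\le2602/\epsilon$ times. □

A step is *successful* if its quadruple satisfies (2.3). Since $\|r_\rho(z)\|=\epsilon\theta\|w\|$, identity (2.4) shows that an unsuccessful step satisfies at least one of
$$1+\|x\|<\theta\|w\|\quad(\textit{primal type}),\qquad\rho+\|\rho b\|<\theta\|w\|\quad(\textit{dual type}).\tag{3.2}$$
When $c=0$ the two types exclude each other, because $\|x\|+\|\rho b\|\ge\|z\|\ge(1-\theta)\|w\|$. The next lemma shows that the type cannot switch between neighbouring parameters.

**Lemma 3.2** *If $1/2\le\rho/\rho'\le2$, there cannot be both a $(\rho,0)$-step of primal type and a $(\rho',0)$-step of dual type.*

*Proof* Suppose there are, and mark the quantities of the second step by primes. Put
$$\lambda=\rho/\rho',\quad M=\max\{\|w\|,\|w'\|\}>0,\quad\xi=x'-x,\quad\zeta=\rho(b-b').$$
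Then $\xi-w'=\Theta'-\rho'b'-x$ and $\zeta-w=\Theta-x-\lambda\rho'b'$. By (3.1) and (3.2), both vectors have norm at most $\eta M$, where $\eta=4\theta=0.08$.

Monotonicity of $B$ gives $\langle\xi,\zeta\rangle\le0$. By (2.4),
$$y'-y=\xi+\frac{w'-w}N,\qquad\rho(a'-a)=\zeta+\frac{w-\lambda w'}N.$$
Take the inner product, multiply by $N$ and drop the term $N\langle\xi,\zeta\rangle$. Monotonicity of $A$ gives
$$\lambda\langle\xi,w'\rangle+\langle\zeta,w\rangle\le\langle\xi,w\rangle+\langle\zeta,w'\rangle+\frac1N\langle w'-w,w-\lambda w'\rangle.\tag{3.3}$$
The left side is at least $\lambda\|w'\|^2+\|w\|^2-3\eta M^2\ge0.26M^2$. On the right,
$$\langle\xi,w\rangle\le\langle\xi,w-\zeta\rangle\le(1+\eta)\eta M^2,$$
and $\langle\zeta,w'\rangle$ obeys the same bound. The last term is at most $6M^2/N\le0.06M^2$. So the right side of (3.3) is less than $0.24M^2$, a contradiction. □

Now let $z^0$ be an unsuccessful $(\rho,0)$-step, and put $R=\|w^0\|$. For every step with the same parameter, write $z=s+t$, where
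$$(s,t,\alpha,\alpha')=\begin{cases}(x,\ \rho b,\ 1,\ \rho)&\text{if }z^0\text{ is of primal type},\\(\rho b,\ x,\ \rho,\ 1)&\text{if }z^0\text{ is of dual type}.\end{cases}\tag{3.4}$$
Split $z^*=s^*+t^*$ in the same way. In both cases
$$\alpha+\|s^0\|<\theta R,\qquad\|s^*\|\le\alpha D,\qquad\|t^*\|\le\alpha'D.$$
Moreover $\langle s-s',t-t'\rangle\ge0$ for any two such splittings, since $B$ is monotone.

The following lemma is the main tool of the paper.

**Lemma 3.3** *Let $z$ be a $(\rho,c)$-step with $\|c\|=R/4$, and put $h=s-\Theta$.*

(i) *$\|z-z^0\|\le0.3R$ and $0.7R\le\|w\|\le1.3R$.*

(ii) *If $z$ is unsuccessful, then $\|h\|\le R/16$.*

(iii) *If $z$ is unsuccessful and $\alpha'D^2\le\alpha$, then $\langle h,s^*\rangle\ge\langle c,s^*\rangle+R^2/5$.*

*Proof* (i) Lemma 2.1 gives $\langle z-z^0,w-w^0\rangle\le0$. Hence both $\|z-z^0\|$ and $\|w-w^0\|$ are at most
$$\delta:=\|(z-z^0)-(w-w^0)\|=\|c+\Theta-\Theta^0\|\le R/4+\theta(R+\delta)+\theta R.$$
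This implies $\delta\le0.3R$.

(ii) We have $\|t^0\|\ge\|z^0\|-\|s^0\|\ge0.96R$. Monotonicity of $B$ gives $\|t-t^0\|\le\|z-z^0\|$. Thus $\|t\|\ge0.66R>\theta\|w\|$, and (3.2) forces $\|s\|<\theta\|w\|\le0.026R$. Therefore $\|h\|\le0.052R\le R/16$.

(iii) By (3.1), $h=c+w-t$. Lemma 2.1 and the monotonicity of $B$ give
$$\langle w,z^*\rangle\ge\langle w,z\rangle,\qquad\langle t,s^*\rangle\le\langle t,s\rangle-\langle t^*,s\rangle+\langle t^*,s^*\rangle.$$
Consequently
$$\begin{aligned}\langle h-c,s^*\rangle&=\langle w,z^*\rangle-\langle w,t^*\rangle-\langle t,s^*\rangle\\&\ge\langle w,z\rangle-\langle t,s\rangle-\langle w-s,t^*\rangle-\langle s^*,t^*\rangle.\end{aligned}\tag{3.5}$$
We estimate the four terms. First,
$$\langle w,z\rangle\ge\|w\|(0.98\|w\|-R/4)\ge0.3R^2.$$
Second, $\|t\|\le\|z^0\|+0.3R+\|s\|\le1.35R$, so $\langle t,s\rangle\le0.04R^2$. Third, $\|t^*\|\le\alpha/D\le\theta R$, so $\langle w-s,t^*\rangle\le0.03R^2$. Finally, $\langle s^*,t^*\rangle\le\alpha^2\le0.001R^2$. Substitution in (3.5) proves the claim. □

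## 4 Self-adaptive implicit method and complexity analysis

The method computes steps by Lemma 3.1 and **stops as soon as one is successful**.

**Step 0.** Choose $\epsilon\in(0,1/2]$, $\rho_0>0$ and unit vectors $v_p,v_d\in H$. Set $m=1$.

**Step 1.** Compute a $(\rho_0,0)$-step. If it is of primal type, set $\nu=-1$ and $v=v_p$. Otherwise set $\nu=1$ and $v=v_d$.

**Step 2.** Set $\rho=2^{\nu2^m}\rho_0$ and compute a $(\rho,0)$-step $z^0$. If its type differs from that found in Step 1, go to Step 3. Otherwise go to Step 4.

**Step 3.** Bisect the integer interval $[0,2^m]$. At each midpoint $j$, compute a $(2^{\nu j}\rho_0,0)$-step, and keep the half whose endpoints have opposite types.

**Step 4.** Put $R=\|w^0\|$. For each of the two anchors $c_0=\pm(R/4)v$, and for $i=0,\dots,m-1$, compute a $(\rho,c_i)$-step. Form $h_i=s-\Theta$ according to (3.4), and set
$$c_{i+1}=\frac R4\,\frac{h_i}{\|h_i\|}\qquad(c_{i+1}=c_i\text{ if }h_i=0).$$
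Then replace $m$ by $2m$ and go to Step 2.

To state the result, put $\kappa=\max\{\rho_0,1/\rho_0\}$ and
$$\chi=\max\left\{1,\ \frac{\|x^*\|}{1+|\langle v_p,x^*\rangle|},\ \frac{\|b^*\|}{1+|\langle v_d,b^*\rangle|}\right\}.$$

**Theorem 4.1** *Under the Assumptions, the method returns an $\epsilon$-solution after computing at most $12m^*$ steps of the form (3.1), where*
$$m^*=1+\max\{\log_4\chi,\ \log_2\log_2(\kappa D^2)\}.$$
*The output satisfies $\|x\|\le6\|x^*\|$ or $\|b\|\le6\|b^*\|$.*

*Proof* If Step 3 is entered, it finds a successful step within $m$ bisections. Otherwise it would end with parameters of ratio two and opposite types, contrary to Lemma 3.2.

Suppose that Step 4 is entered with $m\ge m^*$ and that all its steps are unsuccessful. Since $2^m\ge\log_2(\kappa D^2)$, we have $\rho\le D^{-2}$ in the primal case and $\rho\ge D^2$ in the dual case. In either case $\alpha'D^2\le\alpha$.

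Put $\pi_i=\langle c_i,s^*\rangle$, and take the sign of $c_0$ for which $\pi_0\ge0$. By Lemma 3.3 and induction, $h_i\ne0$ and
$$\pi_{i+1}\ge4(\pi_i+R^2/5),\qquad i=0,\dots,m-1.$$
Hence
$$\frac R4\|s^*\|\ge\pi_m\ge4^m\left(\frac R4|\langle v,s^*\rangle|+\frac{R^2}5\right).$$
Because $\alpha<\theta R$, it follows that $\|s^*\|\ge4^m(|\langle v,s^*\rangle|+\alpha)$. The vector $s^*/\alpha$ is $x^*$ in the primal case and $b^*$ in the dual case. Thus $4^m\le\chi$, which contradicts $m\ge m^*$.

The method therefore stops no later than the first power of two $\bar m\ge m^*$, and $\bar m<2m^*$. The round with value $m$ computes at most $2m+1\le3m$ steps. The total is at most $1+3(2\bar m-1)<12m^*$.

For the last claim, a $(\rho,0)$-step satisfies $0.98\|w\|^2\le\langle w,z\rangle\le\langle w,z^*\rangle$. Together with Lemma 3.3(i), this gives $\|z\|\le1.35\|z^*\|$ for every computed step. By monotonicity of $B$,
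$$\max\{\|x-x^*\|,\rho\|b-b^*\|\}\le\|z-z^*\|\le4.7\max\{\|x^*\|,\rho\|b^*\|\}.$$
Consider whichever term attains the maximum on the right. □

The last claim shows that the test is never passed by inflating both normalizing factors. We now obtain the main result.

**Theorem 4.2** *Let the Assumptions hold.*

(i) *In any Hilbert space, and for any $v_p,v_d$, the method returns an $\epsilon$-solution in*
$$O\big(\epsilon^{-1}[\log D+\log\log(\kappa D)]\big)$$
*iterations.*

(ii) *If $H=\mathbb R^n$, $n\ge2$, and $v_p=v_d$ is uniform on the unit sphere, the expected number of iterations is*
$$O\big(\epsilon^{-1}[\log\min\{n,D\}+\log\log(\kappa D)]\big).$$

*The implied constants are absolute.*

*Proof* Part (i) follows from Lemma 3.1, Theorem 4.1 and $\chi\le D$. For a uniform unit vector $v$ and a fixed unit vector $e$, we have the standard estimate $\Pr(|\langle v,e\rangle|\le\tau)\le\tau\sqrt n$. Hence $\Pr(\chi>\lambda\sqrt n)\le2/\lambda$ for $\lambda\ge1$, and $\mathbb E\ln\chi\le\frac12\ln n+2$. Since also $\chi\le D$, part (ii) follows. □

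**Remark 4.1** The doubly logarithmic term requires extreme parameter values. If $2^m$ is replaced by $m$ in Steps 2 and 3, the same proof gives $O(\epsilon^{-1}\log(\kappa D))$ iterations, and all parameters and their inverses are at most $(\kappa D)^{O(1)}$. Our analysis is in exact arithmetic. We have not optimized the constants, and we report no experiments.

## 5 Relationship to some existing methods

- *Method of Bnouhachem and Noor* [2]. The recursion in Lemma 3.1 is their implicit iteration with relaxation factor $2$, pulled towards an anchor. Their rule decreases $\rho$ when the ratio of $\rho\|\Delta T\|$ to $\|\Delta g\|$ is large. Step 1 makes the same decision from a whole long step: primal type implies $\rho\|Tu\|>48(1+\|g(u)\|)$. Balancing of normalized residuals appears in [19, 21], without complexity bounds of this kind.

- *Accelerated methods with a fixed parameter* [5, 11, 12, 17]. Their optimality results concern the absolute residual in a fixed metric. They do not conflict with Theorem 4.2, which uses the relative part of (2.3) and unbounded changes of $\rho$.

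- *Sources of the techniques.* Criterion (3.1) and the correction by $\Theta$ follow Solodov and Svaiter [18]. Carmon and Hinder [4] use a doubly exponential bracket followed by bisection to tune stochastic gradient descent. Starting from a random vector and increasing its alignment with a solution is the idea of the modified perceptron [1, 9]. Lemma 3.3 obtains such an increase for general monotone operators.

- *Backward error for linear systems.* For general systems, Dereziński et al. [7] prove bounds of order $\epsilon^{-1}$ times the logarithm of the condition number or, with randomization, of the dimension. Further upper and lower bounds for linear systems are given in [6]. The following corollary is a nonlinear counterpart.

**Corollary 5.1** *Let $L:\mathbb R^n\to\mathbb R^l$ be linear with $\|L\|\le1$, and let $P,Q$ be maximal monotone. Suppose that $\lambda^*\in Q(L\xi^*)$ and $-L^T\lambda^*\in P\xi^*$, with $\|\xi^*\|,\|\lambda^*\|\le D$. Then one can find $p\in P\xi$ and $\lambda\in Q\zeta$ with*
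$$\|L\xi-\zeta\|\le2\epsilon(1+\|\xi\|),\qquad\|p+L^T\lambda\|\le\epsilon(1+\|\lambda\|),$$
*using an expected $O(\epsilon^{-1}[\log\min\{n+l,D\}+\log\log D])$ resolvents of $P,Q$ and products with $L,L^T$.*

*Proof* We use the embedding of [16]. Let $C=(I-LL^T)^{1/2}$ and $E=[L\ \ C]$, so that $EE^T=I$. Put $A=P\times N_{\{0\}}$, where $N$ denotes the normal cone, and $B=E^TQE$. Then $J_{\rho B}=I-E^T(I-J_{\rho Q})E$. The pair $x^*=(\xi^*,0)$, $b^*=E^T\lambda^*$ solves (2.2).

Run the method with $\rho_0=1$, $v_p=(v_1,0)$ and $v_d=E^Tv_2$, where $v_1,v_2$ are uniform unit vectors. The proof of Theorem 4.2(ii) applies. Every vector has the form $(\xi,C\mu)$ and can be stored as $(\xi,\mu)$, so only $C^2=I-LL^T$ is ever applied.

The output has $y=(\xi,0)$ and $b=E^T\lambda$, with $\lambda\in Q(Ex)$. Take $\zeta=Ex$, and let $p$ be the first component of $a$. The claim follows from (2.3), since $\|L\xi-\zeta\|\le\|x-y\|$ and $1+\|x\|\le(1+\|\xi\|)/(1-\epsilon)$. □

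## 6 Lower bounds

We now show that the logarithm in Theorem 4.2 is needed, and that self-adaptation is needed to attain it.

A *method* on $\mathbb R^n$ may know $\epsilon$ and $D$, use random bits, and compute freely between calls. In each *call* it chooses $z$ and $\rho>0$ and receives $J_{\rho A}z$ or $J_{\rho B}z$. When $B=T$ is single-valued, it may ask for $Tz$ instead. It must output an $\epsilon$-solution.

We hide the problem in an orthonormal frame $e_1,\dots,e_m$, following [15, 22]. Let $\Pi_j$ be the projection onto the orthogonal complement of $e_1,\dots,e_j$. Given $\tau>0$, call $z$ *$j$-generic* if
$$|\langle e_k,z\rangle|\le\tau\|\Pi_{k-1}z\|\qquad\text{for }j<k\le m.$$

**Lemma 6.1** *Consider problems indexed by frames. Suppose that, for $0\le j\le m-2$, the answer to a call at a $j$-generic point is given by a fixed function of the call and of $e_1,\dots,e_{j+1}$. Let a method make at most $m-1$ calls and output a vector. If $n\ge m+4m^2/\tau^2$, then for some frame the output is $(m-1)$-generic with probability at least $3/4$. For a deterministic method, $n\ge2m$ suffices.*

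*Proof* We may assume exactly $m-1$ calls. Simulate the method, answering call $i$ by the function for $j=i-1$. Let $z_1,\dots,z_{m-1}$ be the query points and let $z_m$ be the output. Then $z_i$ depends only on the random bits and on $e_1,\dots,e_{i-1}$. If every $z_i$ is $(i-1)$-generic, the simulation coincides with the true run.

Choose the frame uniformly at random, and let $k\ge i$. Given the bits and $e_1,\dots,e_{k-1}$, the mean of $\langle e_k,z_i\rangle^2$ is at most $\|\Pi_{k-1}z_i\|^2/(n-m)$. By Markov's inequality and a union bound, genericity fails with probability at most $m^2/(\tau^2(n-m))\le1/4$. Averaging gives the required frame.

For a deterministic method, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1},z_1,\dots,z_k$. □

**Theorem 6.1** *Let $0<\epsilon\le1/20$, $D\ge3$ and $m=\lfloor\ln D/(10\epsilon)\rfloor$. Let $n\ge D^3\epsilon^{-6}$, or, for deterministic methods, let $n\ge2m$. Every method making fewer than $m$ calls fails with probability at least $3/4$ on some problem (2.1) satisfying the Assumptions. In this problem $g=I$, $T$ is the Lipschitz gradient of a convex function, and $\varphi(v,u)=\psi(v)$ is finite and convex.*

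*Proof* Note that $m\ge2$. Put
$$q=1+10\epsilon\le\tfrac32,\qquad\beta=\sqrt{q^2-1},\qquad\delta=\epsilon/m,\qquad\tau=\delta/(3D).$$
Since $(\ln D)^4\le5D$, the dimension condition of Lemma 6.1 holds.

Let $\ell_k=e_k+qe_{k+1}$ for $k<m$, and let $\ell_m=e_m$. Let $K_k$ be the convex hull of $\pm D\ell_k$ and the ball of radius $\delta$ about the origin. Its support function is $\max\{\delta\|z\|,D|\langle\ell_k,z\rangle|\}$. Define
$$C_0=\beta e_1+\sum_{k\text{ even}}K_k,\qquad C_1=\sum_{k\text{ odd}}K_k,$$
with support functions $\sigma_0,\sigma_1$ and projections $P_0,P_1$. Take $Tu=P_0(u/\mu)$ and $\psi=\sigma_1$, where $\mu>0$ is chosen below. Then $T$ is the gradient of a Moreau envelope of $\sigma_0$.

*Existence of a solution.* The point
$$\hat b=\beta\sum_{k=1}^mq^{k-1}e_k=\beta\sum_{k\text{ odd}}q^{k-1}\ell_k=\beta e_1+\beta\sum_{k\text{ even}}q^{k-1}\ell_k$$
has $\|\hat b\|^2=q^{2m}-1<D^2$. Its coefficients are less than $D$, so it is interior to both sets. Hence the point $b^*$ of least norm in $C_0\cap C_1$ satisfies $\|b^*\|\le D$ and $b^*+n_0+n_1=0$, with $n_i\in N_{C_i}(b^*)$.

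Put $x^*=\mu(b^*+n_0)=-\mu n_1$. Then $Tx^*=b^*$. Since $C_1=-C_1$, we also have $-b^*\in\partial\sigma_1(x^*)$. All frames give isometric sets, so a single small $\mu$ ensures $\|x^*\|\le D$.

*Information revealed by a call.* We have
$$J_{\rho B}z=z-\rho P_0\big(z/(\mu+\rho)\big),\qquad J_{\rho A}z=z-\rho P_1(z/\rho).$$
Genericity is invariant under scaling, so it suffices to consider $P_iz$ at a $j$-generic point $z$. Recall that $z-P_iz$ minimizes $\sigma_i+\frac12\|\cdot-z\|^2$.

Choose $j'\in\{j,j+1\}$ of parity opposite to $i$. Form $\tilde\sigma\le\sigma_i$ by replacing each term with $k>j'$ by $\delta\|\cdot\|$. This function depends only on $e_1,\dots,e_{j'}$. By symmetry, the minimizer $\tilde x$ of $\tilde\sigma+\frac12\|\cdot-z\|^2$ lies in the span of $z,e_1,\dots,e_{j'}$. Thus $\Pi_{j'}\tilde x$ is a multiple of $\Pi_{j'}z$, and $|\langle e_k,\tilde x\rangle|\le\tau\|\tilde x\|$ for $k>j'$.

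It follows that $D|\langle\ell_k,\tilde x\rangle|\le\delta\|\tilde x\|$ for these $k$. So $\sigma_i(\tilde x)=\tilde\sigma(\tilde x)$, and $\tilde x=z-P_iz$. Lemma 6.1 therefore applies, with the output vector $b$.

*No $\epsilon$-solution has an $(m-1)$-generic $b$.* Suppose that one does, and put $\Lambda=1+\|b\|$. Since $b\in C_0$ and $-a\in C_1$, there are
$$\bar b\in\beta e_1+\operatorname{span}\{\ell_k:k\text{ even}\},\qquad\bar a\in\operatorname{span}\{\ell_k:k\text{ odd}\}$$
with $\|b-\bar b\|+\|a+\bar a\|\le m\delta=\epsilon$. By (2.3), $\|\bar b-\bar a\|\le2\epsilon\Lambda$.

Let $\bar b_k=\langle e_k,\bar b\rangle$, $\bar b_{m+1}=0$, and $d_k=q\bar b_k-\bar b_{k+1}$ for $1\le k\le m$. For even $k<m$ we have $d_k=0$. For odd $k<m$ we have $d_k=\langle qe_k-e_{k+1},\bar b-\bar a\rangle$, and these test vectors are mutually orthogonal. Genericity gives $|\bar b_m|\le\tau\|b\|+\epsilon\le\epsilon\Lambda$. Therefore
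$$\|d\|^2\le\big(4(1+q^2)+q^2\big)\epsilon^2\Lambda^2\le16\epsilon^2\Lambda^2.$$

On the other hand, the triangle inequality gives $\|d\|\ge(q-1)\|\bar b\|=10\epsilon\|\bar b\|$. Also
$$\beta=\bar b_1=\sum_{k=1}^mq^{-k}d_k\le\|d\|/\beta,$$
so $\|d\|\ge\beta^2\ge20\epsilon$. Adding the two lower bounds gives
$$8\epsilon\Lambda\ge2\|d\|\ge10\epsilon(2+\|\bar b\|)\ge10\epsilon\Lambda,$$
which is impossible. □

If $n\ge\epsilon^{-12}$, Theorem 6.1 can be applied with $\min\{D,n^{1/6}\}$ in place of $D$. Combining it with Theorem 4.2 for $\rho_0=1$ gives the following.

**Corollary 6.1** *Let $\epsilon\le1/20$ and $D\ge3$. Over all problems on $\mathbb R^n$ satisfying the Assumptions, the optimal worst-case number of calls is*

- *$\Theta(\epsilon^{-1}\log D)$ for deterministic methods, if $n\ge\ln D/(5\epsilon)$;*
- *$\Theta(\epsilon^{-1}\log\min\{n,D\})$ in expectation for randomized methods, if $n\ge\epsilon^{-12}$ and $D\le2^n$.*

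We do not determine whether the term $\epsilon^{-1}\log\log D$ is necessary for larger $D$. It remains to treat restricted parameters.

**Theorem 6.2** *Let $0<\epsilon\le1/2$, $\Gamma>0$, $m\ge2$, $D\ge\max\{3,128\epsilon\Gamma m^2\}$ and $n\ge(6m)^5$. Consider a method whose parameters are always at most $\Gamma$, or always at least $1/\Gamma$. If it makes fewer than $m$ calls, it fails with probability at least $3/4$ on some problem (2.2) satisfying the Assumptions, in which $A$ and $B$ are subdifferentials.*

*Proof* First let all parameters be at most $\Gamma$. Put
$$G=16\epsilon\sqrt m,\quad\eta=4\Gamma G,\quad D_0=2m^{3/2}\eta=128\epsilon\Gamma m^2,\quad\tau=\frac{\eta}{16D_0}=\frac1{32m^{3/2}}.$$
The dimension condition of Lemma 6.1 holds. Take $B=0$ and $A=\partial\psi$, where
$$\psi(x)=G\max\Big\{0,\ \|x\|-D_0,\ \max_{1\le k\le m}\big[\langle e_k,x\rangle+(2m-k)\eta\big]\Big\}.$$
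The point $x^*=-2m\eta\sum_ke_k$ has norm $D_0$ and $\psi(x^*)=0$. So $(x^*,0)$ solves (2.2).

Let $z$ be $j$-generic. Form $\tilde\psi\le\psi$ by omitting the terms with $k>j+1$, and let $\tilde x=J_{\rho\partial\tilde\psi}z$. Since $\tilde\psi$ is $G$-Lipschitz, $\|\tilde x-z\|\le\rho G\le\eta/4$. There are two cases.

- If $\|z\|\le4D_0$, then $|\langle e_k,\tilde x\rangle|\le\eta/2$ for $k>j$. The term with $k=j+1$ dominates all omitted terms at $\tilde x$.
- If $\|z\|>4D_0$, each omitted term is at most $\|z\|/4+D_0\le\|z\|-2D_0\le\|\tilde x\|-D_0$.

In both cases $\psi(\tilde x)=\tilde\psi(\tilde x)$, and so $\tilde x=J_{\rho A}z$. Lemma 6.1 applies, with the output vector $y$.

An $\epsilon$-solution has $b=0$ and $\|a\|\le\epsilon$. Hence
$$G(\|y\|-D_0)\le\psi(y)\le\epsilon(\|y\|+D_0).$$
As $G\ge2\epsilon$, this gives $\|y\|\le3D_0$ and $\psi(y)\le4\epsilon D_0=Gm\eta/2$. The term with $k=m$ now yields $\langle e_m,y\rangle\le-m\eta/2$. Since $\tau\|y\|\le3\eta/16$, the vector $y$ is not $(m-1)$-generic.

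For parameters at least $1/\Gamma$, replace $(A,B)$ by $(-A^{-1}(-\,\cdot),B^{-1})$. These operators are again subdifferentials. The map $(x,b,y,a)\mapsto(b,x,-a,-y)$ preserves (2.3), and a call with parameter $\rho$ becomes a call with parameter $1/\rho$. The first case then applies. □

The summability condition of [2] keeps all parameters in $[\rho_0/C_\tau,C_\tau\rho_0]$ for a constant $C_\tau$. Theorem 6.2 therefore applies with $\Gamma=C_\tau$, whichever fixed $\rho_0$ is chosen. For fixed $\epsilon$ and $C_\tau$, and with $D=n$, every method with that safeguard needs $\Omega(n^{1/5})$ iterations on some problem (2.2). The method of Section 4, started from $\rho_0=1$, needs $O(\log n)$ in expectation on all of them.
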